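# The Function Space of Projector-Overlap QFNNs from One Orthogonal Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projector-overlap quantum feedforward neural networks (QFNNs) form affine combinations of Chebyshev polynomials of fidelities. Sum-Shik (2026) proved that, on pure states, the one-layer networks of degree at most $D$ compute exactly the functions $\rho\mapsto\operatorname{Tr}(A\rho^{\otimes D})$ with $A\in\operatorname{Herm}(\operatorname{Sym}^D\mathcal H)$. That proof rests on a spanning lemma for operators on the symmetric subspace.

We show that the lemma is unnecessary. One orthogonal projection, of the kind used in kernel methods, gives both inclusions without coordinates, derivatives, polarization, or integration. The argument applies to every set of pure input states, with references taken from the same set, including sets for which the spanning lemma is false. We also give short proofs of the activation law, the sharp degree barrier, and the one-layer Universal Approximation Theorem.

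**Keywords:** Quantum neural networks, Chebyshev polynomials, fidelity kernels, orthogonal projection, universal approximation

## 1 Introduction

A basic question about a neural architecture is which functions one layer can represent. For the projector-overlap QFNN, the answer is the main theorem of Sum-Shik (2026, Theorem 6.2): responses of degree at most $D$ span the expectation values of observables on $D$ copies of a pure input. The capacity, interpolation, and universal approximation results for these networks are built on this characterization.

The substantial direction is to turn an arbitrary observable into a network. The original proof first establishes the operator identity

$$
\operatorname{span}_{\mathbb R}\{Q^{\otimes D}:Q\text{ pure}\}=\operatorname{Herm}(\operatorname{Sym}^D\mathcal H).\tag{1}
$$

The theorem, however, concerns functions. Any component of an observable orthogonal to the left side of Eq. (1) has expectation zero on every input. It can therefore be discarded, and we never need to determine the span.

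The paper moves from a single unit to approximation.

1. We derive the Chebyshev response from an eigenvector equation.
2. We prove the function-space theorem by orthogonal projection, for every dimension, degree, and set of pure states.
3. We recover the dimension formula and the strict degree hierarchy.
4. We deduce universal approximation using only encoded inputs as references.

The main proof is in Section 5.1 and depends only on the definitions in Section 3.

## 2 Relation to prior work

### 2.1 Spanning the symmetric operator space

Sum-Shik (2026, Lemma 6.1) proves Eq. (1) by expanding an operator orthogonal to the span in an occupation-number basis. Its expectation becomes a polynomial in $z$ and $\bar z$, whose coefficients are isolated by Wirtinger derivatives.

The identity also appears in the review of Harrow (2013, Theorem 3 and Section 1.1). There, coefficient extraction shows that tensor-power vectors span the symmetric subspace, and a phase integral passes from vectors to operators. Our proof of the function-space theorem uses neither argument, nor Eq. (1) itself.

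### 2.2 Kernels and orthogonal projection

Projecting a weight vector onto the span of the feature vectors is the standard step behind the representer theorem (Schölkopf et al., 2001). The closest precedent is Schuld (2021, Section V), who shows that the models $x\mapsto\operatorname{Tr}(M\rho_x)$ are the linear combinations of the kernel functions $x\mapsto\operatorname{Tr}(\rho_{x'}\rho_x)$.

Equation (6) below is that argument for the encoding $\rho^{\otimes D}$, proved in place. The projection idea is thus not new. Our contribution is the observation that it yields both directions of the QFNN theorem and removes the spanning lemma. In Sum-Shik (2026), the kernel description comes afterwards, as Corollary 6.4.

### 2.3 Alternating reflections

Chebyshev polynomials are a familiar feature of quantum search (Cerf et al., 1998, Appendix C) and of Grover walks (Kubota and Segawa, 2021, Section 3). Section 4 adapts the usual recurrence argument to connect the function space to the circuit. We claim no novelty for that identity.

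## 3 The one-layer model

### 3.1 States and responses

Let $\mathcal H\cong\mathbb C^n$, and let $\mathcal P$ be the set of pure states $|\psi\rangle\langle\psi|$ with $\|\psi\|=1$. The Chebyshev polynomials are given by $T_0(z)=1$, $T_1(z)=z$, and $T_{d+1}(z)=2zT_d(z)-T_{d-1}(z)$. They satisfy $\deg T_d=d$ and $T_d(\cos\theta)=\cos d\theta$.

A branch with reference $Q\in\mathcal P$ and degree $d$ has response

$$
\alpha_{Q,d}(\rho)=T_d\big(2\operatorname{Tr}(Q\rho)-1\big).\tag{2}
$$

A one-layer QFNN outputs a constant plus a finite real linear combination of such responses.

### 3.2 The two function spaces

For a nonempty set $S\subseteq\mathcal P$ and $D\ge1$, define the following spaces of real functions on $S$:

$$
\mathcal N_D(S)=\operatorname{span}_{\mathbb R}\big(\{1\}\cup\{\alpha_{Q,d}:Q\in S,\ 1\le d\le D\}\big),\tag{3}
$$

$$
\mathcal V_D(S)=\big\{\rho\mapsto\operatorname{Tr}(A\rho^{\otimes D}):A\in\operatorname{Herm}(\operatorname{Sym}^D\mathcal H)\big\}.\tag{4}
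$$

For $D=0$, both spaces consist of the constants.

Here $\operatorname{Sym}^D\mathcal H$ is the space of permutation-invariant vectors in $\mathcal H^{\otimes D}$, and operators on it are extended by zero on its orthogonal complement. For $Q=|\chi\rangle\langle\chi|$, the vector $|\chi\rangle^{\otimes D}$ is permutation invariant, so $Q^{\otimes D}\in\operatorname{Herm}(\operatorname{Sym}^D\mathcal H)$.

We regard $\operatorname{Herm}(\mathcal H^{\otimes D})$ as a finite-dimensional real inner-product space with $\langle A,B\rangle=\operatorname{Tr}(AB)$.

## 4 An eigenvector equation gives the Chebyshev response

The circuit realizes Eq. (2) through the following identity (Sum-Shik, 2026, Theorem 4.1).

**Theorem 4.1 (Activation law)** *Let $|\psi\rangle$ be a unit vector and $Q$ an orthogonal projector of any rank. Put $R_\psi=\mathbb I-2|\psi\rangle\langle\psi|$, $R_Q=\mathbb I-2Q$, and $z=2\langle\psi|Q|\psi\rangle-1$. Then, for every integer $d\ge0$,*

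$$
\langle\psi|(R_\psi R_Q)^d|\psi\rangle=T_d(z).
$$

*Proof.* Let $V=R_\psi R_Q$, so that $V^{-1}=R_QR_\psi$. Since $\langle\psi|R_Q|\psi\rangle=-z$,

$$
V|\psi\rangle=R_Q|\psi\rangle+2z|\psi\rangle,\qquad V^{-1}|\psi\rangle=-R_Q|\psi\rangle.\tag{5}
$$

Adding gives $(V+V^{-1})|\psi\rangle=2z|\psi\rangle$. Multiplication by $\langle\psi|V^d$ shows that $a_d=\langle\psi|V^d|\psi\rangle$ satisfies $a_{d+1}+a_{d-1}=2za_d$. Finally, $a_0=1$, and $a_1=z$ by Eq. (5). □

## 5 Exact expressivity at finite degree

### 5.1 The projection argument

**Theorem 5.1 (Exact function space)** *For every nonempty $S\subseteq\mathcal P$ and every integer $D\ge0$,*

$$
\mathcal V_D(S)=\mathcal N_D(S).
$$

The case $S=\mathcal P$ is Theorem 6.2 of Sum-Shik (2026).

*Proof.* Assume $D\ge1$. Since $T_d(2t-1)$ has degree exactly $d$, the space $\mathcal N_D(S)$ is spanned by the powers $[\operatorname{Tr}(Q\rho)]^k$ with $Q\in S$ and $0\le k\le D$.

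Let $E=\operatorname{span}_{\mathbb R}\{Q^{\otimes D}:Q\in S\}$. Given any $B\in\operatorname{Herm}(\mathcal H^{\otimes D})$, write its orthogonal projection onto $E$ as a finite sum $A=\sum_jc_jQ_j^{\otimes D}$ with $c_j\in\mathbb R$ and $Q_j\in S$. For every $\rho\in S$, the operator $\rho^{\otimes D}$ lies in $E$ and is therefore orthogonal to $B-A$. Hence

$$
\operatorname{Tr}(B\rho^{\otimes D})=\operatorname{Tr}(A\rho^{\otimes D})=\sum_jc_j[\operatorname{Tr}(Q_j\rho)]^D.\tag{6}
$$

The last expression belongs to $\mathcal N_D(S)$. As $B$ was arbitrary, $\mathcal V_D(S)\subseteq\mathcal N_D(S)$.

The middle expression belongs to $\mathcal V_D(S)$, because $E\subseteq\operatorname{Herm}(\operatorname{Sym}^D\mathcal H)$. For $B=Q^{\otimes k}\otimes\mathbb I^{\otimes(D-k)}$, the first expression is $[\operatorname{Tr}(Q\rho)]^k$, since $\operatorname{Tr}\rho=1$. Thus $\mathcal N_D(S)\subseteq\mathcal V_D(S)$. □

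**Remark 5.2 (Independence from the spanning lemma)** The proof works even when $E\ne\operatorname{Herm}(\operatorname{Sym}^D\mathcal H)$. For example, let $n\ge2$ and $D\ge1$, and let $S$ consist of the states with real amplitudes. Every element of $E$ is then a real matrix, so $E$ omits the Hermitian operator

$$
i\,(|0\rangle\langle1|)^{\otimes D}-i\,(|1\rangle\langle0|)^{\otimes D}.
$$

The analogue of Eq. (1) fails, yet Theorem 5.1 shows that real references reproduce every $D$-copy expectation on real inputs.

### 5.2 Dimension and width

The same projection identifies the dimension of the function space with that of $E$. Coordinates are needed only to evaluate this number. For that last step we keep the monomial argument of Sum-Shik (2026, Lemma 6.1 and Corollary 6.3).

**Corollary 5.3 (Dimension and smallest fixed bank)** *Let $D\ge1$ and $r=\dim E$, with $E$ as above. Then $\dim\mathcal V_D(S)=r$. The least number of fixed branches whose affine readouts give all of $\mathcal V_D(S)$ is $r-1$. For $S=\mathcal P$,*

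$$
r=\binom{n+D-1}{D}^2.
$$

*Proof.* By Eq. (6), the map $A\mapsto[\rho\mapsto\operatorname{Tr}(A\rho^{\otimes D})]$ sends $E$ onto $\mathcal V_D(S)$. An element of its kernel lies in $E$ and is orthogonal to $E$, so it is zero. Thus $\dim\mathcal V_D(S)=r$.

By Theorem 5.1, the constant $1$ extends to a basis of $\mathcal V_D(S)$ by adding $r-1$ responses. Fewer responses cannot suffice, by dimension.

Now let $S=\mathcal P$. The orthonormal occupation-number basis $|\mu\rangle$ of $\operatorname{Sym}^D\mathcal H$ is indexed by the $s=\binom{n+D-1}{D}$ multi-indices $\mu\in\mathbb N_0^n$ with $|\mu|=D$. In this basis, $|z\rangle^{\otimes D}=\sum_\mu\kappa_\mu z^\mu|\mu\rangle$, where $\kappa_\mu=\sqrt{D!/\mu!}$. If $A\in\operatorname{Herm}(\operatorname{Sym}^D\mathcal H)$ represents the zero function, homogeneity gives

$$
\sum_{\mu,\nu}\kappa_\mu\kappa_\nu A_{\mu\nu}\bar z^\mu z^\nu=0\qquad(z\in\mathbb C^n).
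$$

The variables $(z,\bar z)$ arise from $(\operatorname{Re}z,\operatorname{Im}z)$ by an invertible linear substitution, so these monomials are linearly independent. Hence $A=0$, and $r=\dim\operatorname{Herm}(\operatorname{Sym}^D\mathcal H)=s^2$. □

### 5.3 Strict hierarchy

Sum-Shik (2026, Proposition 11.2) obtains the next result by Haar averaging and Schur's lemma. It suffices to apply the classical alternation argument on one great circle, at the points used in Proposition 6.10 of that paper, up to a change of basis.

**Proposition 5.4 (Sharp degree barrier)** *Let $n\ge2$, $D\ge1$, and $Q\in\mathcal P$. Then*

$$
\inf_{f\in\mathcal V_{D-1}(\mathcal P)}\ \sup_{\rho\in\mathcal P}|\alpha_{Q,D}(\rho)-f(\rho)|=1.
$$

*In particular, $\mathcal V_{D-1}(\mathcal P)\subsetneq\mathcal V_D(\mathcal P)$.*

*Proof.* Taking $f=0$ gives error one. For the lower bound, write $Q=|\chi\rangle\langle\chi|$ and choose a unit vector $|\eta\rangle\perp|\chi\rangle$. Let $\rho_\theta$ be the projector onto $\cos(\theta/2)|\chi\rangle+\sin(\theta/2)|\eta\rangle$. Then $\alpha_{Q,D}(\rho_\theta)=\cos D\theta$.

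The entries of $\rho_\theta$ are affine in $\cos\theta$ and $\sin\theta$. Thus, for $f\in\mathcal V_{D-1}(\mathcal P)$, the function $f(\rho_\theta)$ is a linear combination of $e^{im\theta}$ with $|m|<D$. Set $\theta_k=k\pi/D$. For each such $m$, the geometric sum $\sum_{k=0}^{2D-1}(-1)^ke^{im\theta_k}$ vanishes, since its ratio is a $2D$-th root of unity other than $1$. Therefore

$$
\frac1{2D}\sum_{k=0}^{2D-1}(-1)^k\big[\alpha_{Q,D}(\rho_{\theta_k})-f(\rho_{\theta_k})\big]=1,
$$

and the error is at least one at some $\theta_k$. The spaces are nested by Theorem 5.1 and Eq. (3), and $\alpha_{Q,D}$ lies only in the larger one. □

## 6 Universal approximation

We use the real Stone–Weierstrass theorem: for compact Hausdorff $X$, a subalgebra of $C(X,\mathbb R)$ that contains the constants and separates points is uniformly dense (Stone, 1948). The deduction follows Sum-Shik (2026, Theorem 7.2), with Eq. (6) supplying closure under products.

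**Theorem 6.1 (Universal Approximation Theorem with encoded references)** *Let $X$ be a nonempty compact Hausdorff space, and let $x\mapsto\rho_x\in\mathcal P$ be continuous and injective. One-layer QFNNs of arbitrary finite width and degree are uniformly dense in $C(X,\mathbb R)$, even if all references must lie in $S=\{\rho_x:x\in X\}$.*

*Proof.* Regard the increasing union $\mathcal N=\bigcup_D\mathcal N_D(S)$ as a vector space of continuous functions on $X$. It contains the constants. It separates points because $\alpha_{\rho_x,1}(\rho_y)=1$ exactly when $y=x$. By Theorem 5.1, a product of two of its elements has the form

$$
\operatorname{Tr}(A\rho^{\otimes D})\operatorname{Tr}(A'\rho^{\otimes D'})=\operatorname{Tr}\big[(A\otimes A')\rho^{\otimes(D+D')}\big].
$$

This function lies in $\mathcal N$ by Eq. (6). Stone–Weierstrass now gives density. □

## 7 Discussion and outlook

The proof of Theorem 5.1 uses three facts:

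- Polynomials of degrees $0,\dots,D$ form a basis of the polynomials of degree at most $D$.
- The trace is multiplicative over tensor products.
- A finite-dimensional inner-product space is the sum of any subspace and its orthogonal complement.

The original proof also uses all three. Its further ingredients, namely the occupation-number expansion, the independence of mixed monomials, and compression by the symmetrizer, are not needed for the theorem. The first two return only in the explicit dimension count.

Like the original, our theorem concerns unrestricted affine readouts and gives no bound on the coefficients $c_j$. Choosing references that keep these coefficients small is a separate problem, relevant to measurement cost. We have not revisited the deep, statistical, or numerical results of Sum-Shik (2026).

## 8 Conclusion

The exact function space of a one-layer projector-overlap QFNN follows from the fact that every input state is also an admissible reference. Projecting an observable onto the span of the input tensor powers preserves its expectations and expresses it as a finite network. This proves the characterization in every finite dimension and degree, and shows that references may always be drawn from the input domain.
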